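# Lower Bounds for Frequency-Ordered Coordinate Descent in the Sparse Estimation of Spectral Lines

Claude

*Autonomous unpublished manuscript*

***Abstract*—Spectral lines can be estimated from irregularly sampled data by minimizing an $\ell^1$-penalized criterion on a grid of $2P+1$ frequencies. Bourguignon, Carfantan and Idier compute this estimate by Iterative Coordinate Descent (ICD), and add Iterative Reweighted Least-Squares (IRLS) steps once few components remain nonzero. We bound how fast this can happen as $P$ grows, when the data are fixed and ICD is started from zero and run in frequency order.**

**The main bound holds for every sampling scheme and every complex data vector whose Fourier spectrum is below the regularization parameter at both ends of the band. An iterate that has lowered the criterion by a fixed amount after $t$ sweeps has $\Omega(P/\sqrt t)$ nonzero components. Hence $\Omega(P^2)$ sweeps are needed to approach a nontrivial sparse minimizer. Under a nondegeneracy condition, the error on the criterion is $\Omega(1/t)$ during that time. Both orders are attained, the first on average over the sweeps, for a single unaliased cisoid with symmetric sampling and strong regularization. In that case, the hybrid algorithm spends $\Theta(P^{7/3})$ multiplications before its first IRLS step.**

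**We also construct an eight-sample data set, with repeated instants, on which the hybrid algorithm never calls IRLS and needs $\Omega(P)$ sweeps to reach a fixed accuracy. In contrast, one IRLS step after every sweep gives an $O(1/t)$ error for every normalized dictionary, with a constant independent of its size and coherence.**

***Index Terms*—Complexity, coordinate descent, lower bounds, sparse representations, spectral analysis.**

## I. INTRODUCTION

High resolution is one of the main reasons for treating spectral analysis as a sparse inverse problem. The frequency axis is discretized, and a few lines are selected by an $\ell^1$ penalty. The grid may in principle be as fine as desired. Neighboring atoms then become almost collinear, however, and one may ask what this costs in computation.

Bourguignon, Carfantan and Idier [1] developed this approach for irregular sampling and complex amplitudes. They compared ICD, i.e., cyclic exact minimization along the coordinates [2], [3], with IRLS [4]. In their experiments, ICD quickly reduced the number of nonzero components, whereas IRLS was efficient once that number was small. Their hybrid algorithm therefore runs ICD alone until an IRLS step becomes about as cheap as a sweep. They proved its convergence and measured a tenfold saving on an example, but did not study how the cost depends on the grid size.

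The later theory does not answer this question, for three reasons.

- General upper bounds for cyclic descent deteriorate with the dictionary. The bound of Sun and Hong [5] is of order $P^2\log^2P/t$ here, and the dimension-free result of [6] requires a special structure. The lower bound of Sun and Ye [7] concerns specially chosen quadratic problems.
- For real variables and under suitable conditions, ICD identifies the support after finitely many sweeps and then converges linearly [8], [9]. These results give no lower bound on the duration of the first phase.
- The fine-grid limit has been studied for the minimizers [10] and for proximal gradient methods [11], for which Chizat obtained tight rates. These works do not cover sequential updates.

This paper proves a lower bound that applies to each individual data set. Away from the ends of the band, any $K$ components of the $t$th ICD iterate have total modulus $O\big((K\sqrt t/P)^{1/2}\big)$. To our knowledge, no bound of this kind was available for cyclic coordinate descent. Under the conditions stated in Section III, it yields lower bounds on the support size, on the criterion, and on the cost of the hybrid algorithm, and an example shows that their exponents are exact. We also show that the switching rule of [1] can cause a delay proportional to $P$ at fixed accuracy. Calling IRLS after every sweep removes this delay. Dimension-free $O(1/t)$ rates are classical for greedy methods [12]; the point here is to obtain one with cyclic sweeps.

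Section II sets the notation and gives preliminary properties. Section III contains the lower bounds for ICD and establishes their sharpness. Mixed strategies are treated in Section IV. The three longer proofs are in the appendices.

## II. STATEMENT AND PRELIMINARY PROPERTIES

### A. Criterion and Dictionary

Let $y\in\mathbb C^N$ be sampled at instants $\tau_1,\dots,\tau_N$, not all equal. Set
$$a(f)=N^{-1/2}\big[e^{j2\pi f\tau_n}\big]_n,\qquad h=f_{\max}/P,\qquad f_k=kh .$$
Matrix $W$ has the $M=2P+1$ columns $w_k=a(f_k)$, $|k|\le P$. The criterion is
$$J(x)=\tfrac12\|y-Wx\|^2+\lambda\|x\|_1,\qquad x\in\mathbb C^M. \tag{1}$$
We denote a minimizer by $\hat x$ and the minimum by $\hat J$.

After dividing $x$ and $y$ by $\lambda$, **we take $\lambda=1$**. Let $Y=\|y\|$ and $B=Y^2/2$. We assume $Y>1$, since otherwise zero is a minimizer and all iterates vanish. Letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on the instants, on $f_{\max}$ and on $y$, but never on $P$ or on the number of sweeps.

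A change of time origin only rotates the phases of the columns and of the iterates, so we assume $\sum_n\tau_n=0$. Let $\sigma=2\pi(N^{-1}\sum_n\tau_n^4)^{1/4}$ and $\alpha=\sigma h$. Then $\|a'\|\le\sigma$, $\|a''\|=\sigma^2$ and $a^\dagger a'=0$, whence
$$\|w_k-w_\ell\|\le\alpha|k-\ell|,\qquad \|w_{k+1}-2w_k+w_{k-1}\|\le\alpha^2,\qquad |1-w_{k-1}^\dagger w_k|\le\frac{\alpha^2}2. \tag{2}$$

### B. Algorithms

All algorithms start from $x^0=0$ and run in exact arithmetic, without a stopping rule.

An ICD *sweep* minimizes $J$ successively with respect to $x_{-P},\dots,x_P$. The iterate after $t$ sweeps is $x^t$, and $K_t$ is its number of nonzero components. With the operation count of [1], a sweep costs between $NM$ and $3NM$ multiplications.

An IRLS step from $x$ returns the minimizer, among vectors $z$ supported in $\operatorname{supp}x$, of
$$Q_x(z)=\tfrac12\|y-Wz\|^2+\tfrac12\sum_{k\in\operatorname{supp}x}\left(\frac{|z_k|^2}{|x_k|}+|x_k|\right). \tag{3}$$

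The *hybrid algorithm* [1, Table III] coincides with ICD until the first sweep after which
$$\tfrac12K_t^3+\tfrac83K_t^2+\tfrac{41}6K_t\le NM+NK_t. \tag{4}$$
IRLS is called for the first time at that point.

### C. Properties of a Sweep

Let $r_k^t$ be the residual $y-Wx$ just after component $k$ is updated in sweep $t$. Set $\zeta_k^t=w_k^\dagger r_k^t$ and $\Delta_k^t=x_k^t-x_k^{t-1}$. Optimality of the update reads
$$|\zeta_k^t|\le1,\qquad x_k^t=|x_k^t|\,\zeta_k^t. \tag{5}$$
Expanding the square shows that the update lowers $J$ by
$$d_k^t=\tfrac12|\Delta_k^t|^2+\Big(|x_k^{t-1}|-\Re\big(\overline{x_k^{t-1}}\,\zeta_k^t\big)\Big), \tag{6}$$
where both terms are nonnegative. Let $D^t=\sum_kd_k^t$. Since $J$ never exceeds $J(0)=B$,
$$\|r_k^t\|\le Y,\qquad \|x^t\|_1\le B,\qquad \sum_tD^t\le B,\qquad|\Delta_k^t|\le Y. \tag{7}$$

Let $L$ be the lower triangular part of $W^\dagger W$, diagonal included. Its entries have modulus at most one. If a sweep maps $x$ to $\tilde x$ and produces the values $\zeta=(\zeta_k)$, then
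$$W^\dagger(y-Wx)=\zeta+L(\tilde x-x). \tag{8}$$

With $\Phi(r)=\Re(r^\dagger y)-\frac12\|r\|^2$, the usual duality identity holds for all $x$ and $r$:
$$J(x)=\Phi(r)+\tfrac12\|y-Wx-r\|^2+\sum_k\big(|x_k|-\Re(\bar x_k\,w_k^\dagger r)\big). \tag{9}$$

Our upper bounds rely on the next lemma, which holds for any $W$ with unit-norm columns. It uses the fact that (8) telescopes over successive sweeps, a familiar feature of Dykstra's algorithm, to which ICD is equivalent [8]. Define
$$\Gamma(x)=\|x\|_1-\Re\big(x^\dagger W^\dagger(y-Wx)\big).$$

*Lemma 1:* Let $x^0=0$, let $\tilde x^{s+1}$ be the result of one sweep from $x^s$, and let $x^{s+1}$ satisfy $J(x^{s+1})\le J(\tilde x^{s+1})$. Set $\varepsilon_s=J(x^s)-\hat J$. If
$$\Gamma(x^s)+B\|x^{s+1}-\tilde x^{s+1}\|_1\le A\,(\varepsilon_{s-1}-\varepsilon_{s+1})^{1/2}\quad\text{for all }s\ge1, \tag{10}$$
then $\varepsilon_t\le16(A^2+B^2)/t$ for all $t\ge1$.

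*Proof:* Convexity of the quadratic term gives
$$\varepsilon_s\le\Gamma(x^s)+\Re\big(\hat x^\dagger W^\dagger(y-Wx^s)\big)-\|\hat x\|_1 .$$
Using (8), $|\zeta_k|\le1$, $\|\hat x\|_1\le B$ and (10), we get
$$\varepsilon_s\le\Re\big(\hat x^\dagger L(x^{s+1}-x^s)\big)+A(\varepsilon_{s-1}-\varepsilon_{s+1})^{1/2}.$$
Sum over $t<s\le2t$. The first terms telescope to at most $2B^2$. By the Cauchy–Schwarz inequality, $t\varepsilon_{2t}\le2B^2+A\sqrt{2t\varepsilon_t}$, so that
$$2t\,\varepsilon_{2t}\le4(A^2+B^2)+\tfrac12t\,\varepsilon_t .$$
As $\varepsilon_1\le B\le8B^2$, induction gives $t\varepsilon_t\le8(A^2+B^2)$ when $t$ is a power of two. The general case follows because $\varepsilon_t$ is nonincreasing. ∎

## III. LOWER BOUNDS FOR ITERATIVE COORDINATE DESCENT

### A. Spreading of the Amplitudes

The following property is the main result. It makes no assumption on the data or on the sampling scheme.

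*Property 1:* Let $t,m\ge1$ be integers with $m\alpha\sqrt t\le1$. For every set $S\subset\{-P+1,\dots,P-m\}$, the ICD iterates satisfy
$$\sum_{k\in S}|x_k^t|\le u+\sqrt u,\qquad u=\frac{8Y^5\operatorname{card}S}{m}. \tag{11}$$

*Proof:* See Appendix I. ∎

A component can only grow by about $h$ times the slope of the residual spectrum at its frequency. Bounding this slope by a constant would give a growth of order $ht$. The gain to $h\sqrt t$ comes from summing the residual spectra over the sweeps. The sum is close to its upper bound at a component that stays nonzero, so its slope cannot be large there. This is the idea of Landau's inequality between a function and its first two derivatives [13]. With complex amplitudes, the phases also rotate from one sweep to the next, and Appendix I controls this rotation by the decrease (6).

Only (2) is used in the proof. Property 1 therefore also holds for other smooth one-parameter families of unit-norm atoms, such as translates of a smooth real kernel.

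A more convenient form is the following. For every $b>0$ there is a constant $C$ such that, for all $P$ and $t\ge1$,
$$\sum_{k\in S}|x_k^t|\le C\left(\frac{\sqrt t\,\operatorname{card}S}{P}\right)^{1/2}\quad\text{if } S\subset\mathcal I_b=\{k:|f_k|\le f_{\max}-b\}. \tag{12}$$
Indeed, we may assume $b\le1/\sigma$. If $h\sqrt t>b$, then (12) follows from (7). Otherwise, Property 1 applies with $m=\lfloor b/(h\sqrt t)\rfloor\ge b/(2h\sqrt t)$, and $\min(B,u+\sqrt u)\le\max(2,B)\sqrt u$.

### B. Number of Nonzero Components

Consider the condition
$$\max\big(|a(-f_{\max})^\dagger y|,\ |a(f_{\max})^\dagger y|\big)<1<\max_{|f|\le f_{\max}}|a(f)^\dagger y|. \tag{A1}$$
It states that the Fourier spectrum of the data exceeds $\lambda$ somewhere, but is below $\lambda$ at both ends of the band.

*Property 2:* Under (A1), for all $P$, all $t\ge1$ and every vector $z$ with at most $K$ nonzero components,
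$$J(0)-J(z)\le C\left(\frac{K\sqrt t}{P}\right)^{1/2}+Y\sum_k\big(|z_k|-|x_k^t|\big)_+ . \tag{13}$$
In particular,
$$K_t\ge c\,\big(J(0)-J(x^t)\big)^2\,\frac{P}{\sqrt t}. \tag{14}$$

*Proof:* Choose $b>0$ such that $|a(f)^\dagger y|\le1$ for $f_{\max}-b\le|f|\le f_{\max}$. For every $z$,
$$J(0)-J(z)\le\sum_k\big(|w_k^\dagger y|-1\big)|z_k|\le Y\sum_{k\in\mathcal I_b}|z_k|. \tag{15}$$
Applying (12) to $S=\mathcal I_b\cap\operatorname{supp}z$ gives (13). The choice $z=x^t$ gives (14). ∎

Thresholding the output does not avoid this bound, since the last term of (13) vanishes when $z$ is obtained by deleting components of $x^t$.

One may also take $z=\hat x$. For large $P$, the quantity $J(0)-\hat J\ge\frac12(\max_k|w_k^\dagger y|-1)^2$ is bounded away from zero. Thus, if $\hat x$ has $K$ nonzero components,
$$\|x^t-\hat x\|_1\ge c\qquad\text{for all }t\le cP^2/K^2 .$$
By Carathéodory's theorem for cones in $\mathbb R^{2N}$, there is always a minimizer with $K\le2N$. Approaching it requires $\Omega(P^2)$ sweeps, i.e., $\Omega(P^3)$ multiplications.

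### C. Decrease of the Criterion

Let $r^*$ be the projection of $y$ on
$$\mathcal R=\{r:\ |a(f)^\dagger r|\le1\ \text{ for all }|f|\le f_{\max}\}.$$
Equivalently, $r^*$ maximizes $\Phi$ on $\mathcal R$. It is the residual of the problem without a grid. We use a nondegeneracy condition of the kind found in [10], [11]: for some finite nonempty set $\mathcal V$ of frequencies,
$$1-|a(f)^\dagger r^*|\ge c\,\operatorname{dist}(f,\mathcal V)^2\qquad\text{for }|f|\le f_{\max}. \tag{A2}$$

*Property 3:* Under (A1) and (A2), $J(x^t)-\hat J\ge c/t$ for all $1\le t\le cP^2$.

*Proof:* Let $J^*=\Phi(r^*)$. We first show that
$$0\le\hat J-J^*\le BY\alpha^2/8. \tag{16}$$
The left inequality follows from (9). For the right one, let $\hat r=y-W\hat x$. Optimality of $\hat x$ gives $|w_k^\dagger\hat r|\le1$ and, by (9), $\Phi(\hat r)=\hat J$. Linear interpolation between grid points shows that $\theta\hat r\in\mathcal R$ for $\theta=(1+Y\alpha^2/8)^{-1}$. Since $\Phi$ is concave and $\Phi(0)=0$, we have $J^*\ge\theta\hat J$, which proves (16).

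By (A1), $G=J(0)-J^*=\frac12\|y-r^*\|^2$ is positive. Suppose that $J(x^t)-J^*<G/2$. Then (15) gives
$$\sum_{k\in\mathcal I_b}|x_k^t|\ge\frac G{2Y}.$$
Let $S$ be the set of $k\in\mathcal I_b$ such that $\operatorname{dist}(f_k,\mathcal V)\le\epsilon/\sqrt t$. For $t\le\epsilon^2P^2$,
$$\frac{\sqrt t\operatorname{card}S}{P}\le\epsilon\left(1+\frac2{f_{\max}}\right)\operatorname{card}\mathcal V .$$
By (12), a small fixed $\epsilon$ ensures that $S$ carries a total modulus of at most $G/(4Y)$. Then (9) and (A2) give $J(x^t)-J^*\ge c\epsilon^2G/(4Yt)$.

Hence, whether or not $J(x^t)-J^*<G/2$, we have $J(x^t)-J^*\ge c/t$ for $t\le\epsilon^2P^2$. By (16), replacing $J^*$ with $\hat J$ loses at most half of this bound when $t/P^2$ is small enough. ∎

### D. Sharpness of the Exponents

Let $\mathcal W(f)=N^{-1}\sum_ne^{j2\pi f\tau_n}$ be the spectral window.

*Property 4:* Suppose that the instants are symmetric about their mean. Let $|\nu|<f_{\max}$, and suppose that $|\mathcal W(f-\nu)|<1$ for all $f\ne\nu$ in the band. Let $y=(1+\eta)a(\nu)$, where $\eta>0$ is fixed and small enough. Then (A1) and (A2) hold. Moreover, for all large $P$ and all $t\ge1$,
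$$K_t\ge\frac{cP}{\sqrt t},\qquad \frac1t\sum_{s=t+1}^{2t}K_s\le C\left(1+\frac P{\sqrt t}\right),\qquad J(x^t)-\hat J\le\frac Ct .$$

*Proof:* See Appendix II. ∎

Thus, neither the order $P/\sqrt t$ in (14) nor the order $1/t$ in Property 3 can be improved. The symmetry assumption covers regular sampling, as well as identical regularly sampled nights separated by daily gaps. If $\nu$ lies on the grid, a single update of the right component solves this problem, whereas frequency-ordered ICD needs $\Omega(P^2)$ sweeps.

## IV. CONSEQUENCES FOR MIXED STRATEGIES

### A. Cost of the Switching Rule

Let $t_1$ be the first sweep after which (4) holds, with $t_1=\infty$ if there is none.

*Property 5:* Under (A1), if $t_1$ is finite, then
$$t_1\ge c\,\big(J(0)-J(x^{t_1})\big)^4\,P^{4/3}.$$
For the data of Property 4, $t_1=\Theta(P^{4/3})$. The hybrid algorithm then performs $\Theta(P^{7/3})$ multiplications before its first IRLS step.

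*Proof:* Since $K_t\le M$, condition (4) implies $K_t\le(4NM)^{1/3}$. The lower bounds follow from (14) and from the first inequality of Property 4.

Conversely, (4) holds whenever $10K_t^3\le NM$. By the second inequality of Property 4, this happens for some sweep in $(t,2t]$ when $t=\lceil C'P^{4/3}\rceil$, with $C'$ and $P$ large enough. ∎

### B. A Data Set on Which the Switch Never Occurs

For ICD alone, (5) and (6) give
$$\Gamma(x^s)=\sum_k\Re\big(\bar x_k^s\,w_k^\dagger(r_k^s-r_P^s)\big)\le B\|\Delta^s\|_1\le B\sqrt{2MD^s}.$$
Lemma 1 then yields
$$J(x^t)-\hat J\le4Y^4(2M+1)/t. \tag{17}$$
So $O(P)$ sweeps always suffice to reach a fixed accuracy. The next example shows that they can be necessary with a dictionary of cisoids.

*Property 6:* Take the instants $(0,0,1,1,1,-1,-1,-1)$, $f_{\max}=1/2$, and $y=2\sqrt2\,(1,1,0,\dots,0)^{\mathrm t}$. For all large $P$, ICD satisfies $K_t=M$ for every $t\ge1$, so the hybrid algorithm never calls IRLS. Moreover, $J(0)-\hat J=2$, and
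$$J(x^t)-\hat J>1\qquad\text{for all }t\le P/45 .$$

*Proof:* See Appendix III. ∎

These data consist of an outlier at one instant, and they do not satisfy (A1). The repetitions amount to three instants with unequal weights. For each fixed large $P$, continuity allows the instants to be made distinct without changing the conclusions about $K_t$ and the error during the first $P/45$ sweeps.

The example uses the fact that successive projections along a slowly turning direction lose very little energy, as in the quantum Zeno effect [14]. Nearly parallel columns also underlie the example of [7]. The additional work here is to show that, from a zero start, the thresholding never interrupts these projections.

### C. One IRLS Step After Every Sweep

The dependence on $P$ in Property 6 is due to the switching rule.

*Property 7:* Let $W$ be any complex matrix with unit-norm columns, taken in any fixed order. Starting from zero, perform one IRLS step after every ICD sweep. After $t$ such pairs, in the original units of (1),
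$$J(x^t)-\hat J\le\frac{24\,\|y\|^6}{\lambda^4\,t}.$$

*Proof:* Take $\lambda=1$. Let an IRLS step map $\tilde x$ to $x$, and set $D=J(\tilde x)-J(x)$. The quadratic function $Q_{\tilde x}$ majorizes $J$ on its domain, equals $J$ at $\tilde x$, and is minimal at $x$. Hence, with sums over $\operatorname{supp}\tilde x$,
$$D\ge Q_{\tilde x}(\tilde x)-Q_{\tilde x}(x)\ge\frac12\sum_k\frac{|x_k-\tilde x_k|^2}{|\tilde x_k|}\ge\frac{\|x-\tilde x\|_1^2}{2B}.$$
Thus $\|x-\tilde x\|_1\le Y\sqrt D$.

The normal equations of (3) are $w_k^\dagger(y-Wx)=x_k/|\tilde x_k|$. Therefore
$$\Gamma(x)=\sum_k\left(|x_k|-\frac{|x_k|^2}{|\tilde x_k|}\right)\le\sum_k\big(|\tilde x_k|-|x_k|\big)\le Y\sqrt D .$$
Applying these bounds to two consecutive IRLS steps gives (10) with $A^2=Y^2(1+B^2)$. Since $A^2+B^2\le\frac32Y^6$, Lemma 1 concludes the proof. ∎

This gives a precise form to the complementarity observed in [1]. The sweeps enforce the constraints $|w_k^\dagger r|\le\lambda$ on average, through (8). The IRLS steps control $\Gamma$, which measures the defect in the other optimality condition. For fixed $N$, an IRLS step costs $O(P)$ operations in the form [1, eq. (12)]. A fixed accuracy is then reached in $O(P)$ operations, against $\Omega(P^2)$ for the hybrid algorithm on the data of Property 6.

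## V. CONCLUSION

Started from zero and run in frequency order, ICD cannot concentrate its amplitudes quickly inside the band. Under (A1), an iterate that has made a fixed amount of progress has $\Omega(P/\sqrt t)$ nonzero components. This order is attained, and on the corresponding example the hybrid algorithm of [1] waits $\Theta(P^{4/3})$ sweeps before switching. Calling IRLS after every sweep gives a guarantee on the criterion that does not depend on the dictionary.

The lower bounds describe the dependence on the resolution. Their constants involve high powers of $\|y\|/\lambda$, so they do not predict the timings reported in [1] for $P=2000$. They do not cover random or greedy orders, active-set rules, or warm starts from a coarser grid.

## APPENDIX I
## PROOF OF PROPERTY 1

Set $\omega=m\alpha$, so that $t\omega^2\le1$. We first show that, within a sweep, neighboring values of $\zeta$ lie close to a common line through the origin.

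*Lemma 2:* If $x_k^s\ne0$ and $k<i\le k+m\le P$, then
$$\big|\Im\big(\bar\zeta_k^s\,\zeta_i^s\big)\big|\le2Y\big(\omega+\sqrt{D^s}\big).$$

*Proof:* For $k<i\le k+m$, define
$$g_i=(w_i-w_{i-1})^\dagger r_{i-1}^s,\qquad v_i=|x_i^{s-1}|\zeta_i^s-x_i^{s-1},\qquad\beta_i=1+|x_i^s|-|x_i^{s-1}| .$$
From $\zeta_i^s=\zeta_{i-1}^s+g_i-\Delta_i^s$ and (5), we obtain
$$\zeta_{i-1}^s=\beta_i\zeta_i^s+e_i,\qquad e_i=v_i-g_i. \tag{18}$$
We have $|g_i|\le\alpha Y$, and (6) gives $|v_i|^2\le2|x_i^{s-1}|\,d_i^s$. By the Cauchy–Schwarz inequality,
$$\sum_i|e_i|\le E,\qquad E=Y\big(\omega+\sqrt{D^s}\big).$$

The claim is trivial if $E\ge1/2$, so assume $E<1/2$. Then $D^s<1/4$, and hence $|\Delta_i^s|<1$. If $|\zeta_i^s|<1$, then $x_i^s=0$ and $0<\beta_i\le1$, so (18) gives
$$|\zeta_i^s|\ge|\zeta_{i-1}^s|-|e_i| .$$
This inequality also holds if $|\zeta_i^s|=1$. As $|\zeta_k^s|=1$, all these moduli exceed $1/2$.

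Since $\beta_i$ is real, (18) now gives
$$\big|\sin(\arg\zeta_i^s-\arg\zeta_{i-1}^s)\big|\le\frac{|e_i|}{|\zeta_{i-1}^s|}\le2|e_i| .$$
The lemma follows from the subadditivity of $|\sin|$. ∎

Fix $k\in S$ with $X=|x_k^t|>0$, and let $D_k=\sum_{s\le t}d_k^s$. Let $s_0$ be the last index $s<t$ such that $|x_k^s|\le X/2$. It exists because $x^0=0$. For $s_0<s\le t$, write $\chi_s=\zeta_k^s$. By (5), $\chi_s=x_k^s/|x_k^s|$.

*1) Rotation of the Phase:* For $s_0<s<t$, let $\delta_s=|\chi_{s+1}-\chi_s|$. By (6),
$$d_k^{s+1}\ge|x_k^s|\,\delta_s^2/2\ge X\delta_s^2/4 .$$
Hence
$$V=\sum_{s_0<s<t}\delta_s^2\le\frac{4D_k}X. \tag{19}$$

*2) Growth in One Sweep:* Let $s_0<s\le t$. Since $r_{k-1}^s=r_k^s+w_k\Delta_k^s$,
$$\Delta_k^s=\zeta_{k-1}^s-w_{k-1}^\dagger r_k^s+(1-w_{k-1}^\dagger w_k)\Delta_k^s .$$
Moreover, $\Re(\bar\chi_s\zeta_{k-1}^s)\le1=\bar\chi_sw_k^\dagger r_k^s$. With (2) and (7), this gives
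$$|x_k^s|-|x_k^{s-1}|\le\Re(\bar\chi_s\Delta_k^s)\le\Re\big(\bar\chi_s(w_k-w_{k-1})^\dagger r_k^s\big)+\tfrac12Y\alpha^2 .$$
Let $\ell=k+m$. By (2),
$$\|w_\ell-w_k-m(w_k-w_{k-1})\|\le\tfrac12\alpha^2m(m+1).$$
Since $m(m+2)\le3m^2$, it follows that
$$m\big(|x_k^s|-|x_k^{s-1}|\big)\le\Re\big(\bar\chi_sw_\ell^\dagger r_k^s\big)-1+\tfrac32Y\omega^2 .$$

Now define
$$Z_s=\sum_{i=k+1}^{\ell}(w_\ell^\dagger w_i)\,x_i^s ,$$
so that $|Z_s|\le B$ and $w_\ell^\dagger r_k^s=\zeta_\ell^s+Z_s-Z_{s-1}$. Using $|\zeta_\ell^s|\le1$, we obtain
$$m\big(|x_k^s|-|x_k^{s-1}|\big)\le\Re\big(\bar\chi_s(Z_s-Z_{s-1})\big)+\tfrac32Y\omega^2. \tag{20}$$

*3) Summation Over the Sweeps:* Sum (20) over $s_0<s\le t$. Summation by parts and $t\omega^2\le1$ give
$$\frac{mX}2\le2B+\frac32Y+\sum_{s_0<s<t}\Re\big((1-\bar\chi_{s+1}\chi_s)\,\bar\chi_sZ_s\big). \tag{21}$$
The number $1-\bar\chi_{s+1}\chi_s$ has real part $\delta_s^2/2$ and modulus $\delta_s$. On the other hand, $x_i^s=|x_i^s|\zeta_i^s$ and $|1-w_\ell^\dagger w_i|\le\omega$, so Lemma 2 yields
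$$|\Im(\bar\chi_sZ_s)|\le3BY\big(\omega+\sqrt{D^s}\big).$$
Each term of the sum in (21) is therefore at most
$$\frac B2\delta_s^2+3BY\delta_s\big(\omega+\sqrt{D^s}\big)\le\Big(\frac B2+3BY\Big)\delta_s^2+\frac32BY\big(\omega^2+D^s\big).$$
With (7), $B=Y^2/2$ and $Y>1$, we conclude that
$$\frac{mX}2\le2B+\frac32Y+\frac32BY(1+B)+\Big(\frac B2+3BY\Big)V\le4Y^5+2Y^3V .$$

*4) Summation Over the Components:* By (19),
$$X^2\le\frac{8Y^5}mX+\frac{16Y^3D_k}m ,$$
and hence
$$|x_k^t|\le\frac{8Y^5}m+4\left(\frac{Y^3D_k}m\right)^{1/2}.$$
This also holds when $x_k^t=0$. Summing over $S$, with the Cauchy–Schwarz inequality and $\sum_kD_k\le Y^2/2$, gives (11). ∎

## APPENDIX II
## PROOF OF PROPERTY 4

*1) Localization:* By symmetry, $a(f)^\dagger a(f')=\mathcal W(f'-f)$ is real, so all iterates are real. Also $\mathcal W'(0)=0$ and $\mathcal W''(0)<0$. Choose a compact interval $I\subset(-f_{\max},f_{\max})$, with $\nu$ in its interior, and $\kappa>0$ such that
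$$\mathcal W(f-f')\ge\tfrac34,\qquad\mathcal W''(f-\nu)\le-8\kappa\qquad\text{for }f,f'\in I .$$

If $J(x)\le J(0)$, then
$$\|Wx\|+\tfrac12\|Wx\|^2\le\|x\|_1+\tfrac12\|Wx\|^2\le(1+\eta)\|Wx\|,$$
so $\|Wx\|\le2\eta$. Every residual $r$ met by ICD, including $y$, is thus within $3\eta$ of $a(\nu)$. For $\eta$ small enough, independently of $P$, its spectrum $\phi(f)=a(f)^\dagger r$ satisfies
$$\phi>0\ \text{ and }\ \phi''\le-4\kappa\ \text{ on }I,\qquad|\phi|<1\ \text{ on the rest of the band}. \tag{22}$$
By (5), all iterates are nonnegative and supported by frequencies in $I$.

Condition (A1) follows from (22) and $a(\nu)^\dagger y=1+\eta$. Every $r\in\mathcal R$ satisfies $\|y-r\|\ge|a(\nu)^\dagger(y-r)|\ge\eta$, so $r^*=a(\nu)$. Hence (A2) holds with $\mathcal V=\{\nu\}$.

Let $\phi_s(f)=a(f)^\dagger(y-Wx^s)$. Let $\nu_0=f_{k_0}$ be a grid point nearest to $\nu$, and take $P$ so large that $\nu_0\in I$ and $w_{k_0}^\dagger y\ge1+\eta/2$.

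*2) Lower Bound on $K_t$:* When $x^s\ne0$, let $p_s$ and $q_s$ be the first and last indexes of its support. After updating $q_s$, sweep $s$ only erases nonnegative components located in $I$. Therefore
$$\phi_s(f_{q_s})\ge\zeta_{q_s}^s=1. \tag{23}$$

The inequality $\zeta_{k_0}^s\le1$ implies $\|x^s\|_1+\|x^{s-1}\|_1\ge\eta/2$. If $x^{s-1}\ne0$ and $q=q_{s-1}$, then
$$w_q^\dagger y-\|x^s\|_1\le\zeta_q^s\le1\le\phi_{s-1}(f_q)\le w_q^\dagger y-\tfrac34\|x^{s-1}\|_1 .$$
Thus $\|x^{s-1}\|_1\le\frac43\|x^s\|_1$ in all cases, and $\|x^s\|_1\ge\eta/5$ for every $s\ge1$. Applying (12) to the support of $x^t$ gives $K_t\ge cP/\sqrt t$.

*3) Upper Bound on the Criterion:* Fix $s\ge1$, and set $p=p_{s+1}$, $D=D^{s+1}$ and $\xi_k=1-\phi_s(f_k)$. The sequence $\xi_k$ is convex on the grid points of $I$, and $\xi_{q_s}\le0$ by (23). Let
$$\Lambda=\sum_{k<p}x_k^s,\qquad T=\sum_{k<p}x_k^s\,\xi_k .$$
Sweep $s+1$ begins by erasing all components $k<p$. Suppose that $\Lambda>0$, and let $i<p$ be the last index with $x_i^s>0$. Then
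$$1\ge\zeta_i^{s+1}\ge1-\xi_i+\tfrac34\Lambda ,$$
so $\xi_i\ge\frac34\Lambda>0$. Since $i\le q_s$ and $\xi_{q_s}\le0$, convexity gives $\xi_k\ge\xi_i$ for the grid points of $I$ with $k\le i$. Hence $T\ge\frac34\Lambda^2$. The erasure lowers $J$ by at least $T-\Lambda^2/2\ge T/3$. Consequently,
$$T\le3D,\qquad\Lambda\le2\sqrt D ,$$
and these bounds also hold if $\Lambda=0$.

Next, $\zeta_p^{s+1}=1$ gives
$$\xi_p\le\Lambda+|\Delta_p^{s+1}|\le4\sqrt D. \tag{24}$$
By convexity, $\xi_k\le4\sqrt D$ for $p\le k\le q_s$. It follows that
$$\Gamma(x^s)=\sum_kx_k^s\,\xi_k\le3D+4B\sqrt D\le\big(3\sqrt B+4B\big)\sqrt D .$$
Lemma 1 gives $J(x^t)-\hat J\le C/t$.

*4) Upper Bound on the Support:* By (9), (16) and the previous step,
$$\|y-Wx^s-a(\nu)\|^2\le C(1/s+h^2).$$
Since $\mathcal W'(0)=0$, this implies $\phi_s'(\nu_0)^2\le C(1/s+h^2)$. The concavity in (22) then gives, for $f\in I$,
$$\kappa(f-\nu_0)^2\le\phi_s(\nu_0)-\phi_s(f)+C(1/s+h^2).$$
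With (23) and (24), we obtain
$$\kappa(f_{q_s}-\nu_0)^2\le\phi_s(\nu_0)-1+C(1/s+h^2),$$
$$\kappa(f_{p_{s+1}}-\nu_0)^2\le\phi_s(\nu_0)-1+4\sqrt{D^{s+1}}+C(1/s+h^2).$$

Sum the first inequality over $t<s\le2t$, and the second over $t\le s<2t$. By row $k_0$ of (8), the sum of $\phi_s(\nu_0)-1$ over any range of consecutive indexes is at most $2B$. Moreover,
$$\sum_{t\le s<2t}\sqrt{D^{s+1}}\le\big(t\,(J(x^t)-\hat J)\big)^{1/2}\le C .$$
Therefore
$$h^2\sum_{t<s\le2t}(q_s-p_s)^2\le C(1+th^2).$$
Since $K_s\le1+q_s-p_s$, the Cauchy–Schwarz inequality completes the proof. ∎

## APPENDIX III
## PROOF OF PROPERTY 6

*1) Reduction to Projections:* Let $\theta=\pi/P$ and $r^\circ=y/2$. Then $\|r^\circ\|^2=4$, and
$$w_k^\dagger r^\circ=1,\qquad w_k^\dagger w_\ell=\frac{1+3\cos((k-\ell)\theta)}4 .$$
By (9), $J\ge\Phi(r^\circ)=6$, and
$$J(x)=6+\tfrac12\|r^\circ-Wx\|^2\qquad\text{for }x\ge0. \tag{25}$$
The vector with $x_{-P}=0$ and $x_k=2/P$ for $k>-P$ satisfies $Wx=r^\circ$. Thus $\hat J=6$, while $J(0)=8$.

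Since $w_{-P}=w_P$, the sequence $v_n=w_{-P+n}$ extends with period $2P$. Define
$$e_{-1}=r^\circ,\qquad u_n=v_n^\dagger e_{n-1},\qquad e_n=e_{n-1}-u_nv_n\quad(n\ge0).$$
We show below that, for large $P$,
$$X_n^t=\sum_{s=0}^{t-1}u_{n+2Ps}>0\qquad\text{for all }1\le n\le2P,\ t\ge1. \tag{26}$$

When the residual is $r^\circ+e$, ICD replaces $x_k$ with $x_k+w_k^\dagger e$, provided this number is positive. The first update sets $x_{-P}=u_0=1$. In later sweeps this component does not move, because $e$ has just been made orthogonal to $w_P=w_{-P}$. By induction, (26) implies that $x_{-P+n}^t=X_n^t$ and that the residual after $t$ sweeps is $r^\circ+e_{2Pt}$. In particular $K_t=M$, and (4) fails for large $P$.

*2) Proof of (26):* The definition of $u_n$ gives
$$\sum_{i=0}^n\frac{1+3\cos((n-i)\theta)}4\,u_i=1\qquad(n\ge0).$$
With $\gamma=\cos\theta$, taking generating functions yields
$$\sum_{n\ge0}u_nz^n=1+\frac{3(1-\gamma)(z+z^2)}{4-(5\gamma+3)z+(1+3\gamma)z^2}.$$
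For small $\theta$, the denominator equals $4(1-\rho z)(1-\bar\rho z)$, where $\rho=|\rho|e^{j\varphi}$, $0<\varphi<\pi/2$, and
$$|\rho|^2=\frac{1+3\gamma}4,\qquad\cos^2\varphi=\cos^2\frac\theta2+\frac{(1-\gamma)^2}{16(1+3\gamma)} .$$
Consequently,
$$\log|\rho|=-\frac{3\theta^2}{16}+O(\theta^4),\qquad\varphi=\frac\theta2-\frac{\theta^3}{256}+O(\theta^5).$$

For $n\ge1$, we have $u_n=\beta\,\Im\big(\rho^{n-1}(1+\rho)\big)$, with $\beta=3(1-\gamma)/(4\Im\rho)>0$. Hence
$$X_n^t=\beta\,\Im\left(\rho^{n-1}(1+\rho)\,\frac{1-\rho^{2Pt}}{1-\rho^{2P}}\right). \tag{27}$$
Write $\rho^{2P}=-e^{-g-j\psi}$, where
$$g=\frac{3\pi\theta}8+O(\theta^3),\qquad\psi=\frac{\pi\theta^2}{128}+O(\theta^4).$$
For every $t\ge1$,
$$\Re(1-\rho^{2Pt})\ge1-e^{-tg}\ge tg\,e^{-tg},\qquad|\Im(1-\rho^{2Pt})|\le t\psi\,e^{-tg}.$$
Therefore $|\arg(1-\rho^{2Pt})|\le\psi/g=\theta/48+O(\theta^3)$, uniformly in $t$.

Also $\arg(1+\rho)=\theta/4+O(\theta^3)$. For $1\le n\le2P$, the argument of the complex number in (27) is thus within $\theta/24+O(\theta^2)$ of
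$$\Big(n-\frac12\Big)\frac\theta2\in\Big[\frac\theta4,\ \pi-\frac\theta4\Big].$$
For large $P$, it lies in $(0,\pi)$ for all such $n$ and all $t$. This proves (26).

*3) Decrease of the Criterion:* We have $\|e_0\|^2=3$ and $\|e_n\|^2=\|e_{n-1}\|^2-u_n^2$. For $n\ge1$, vector $e_{n-1}$ is orthogonal to $v_{n-1}$, so
$$u_n^2\le3\,\|v_n-v_{n-1}\|^2\le\tfrac94\theta^2 .$$
By (25),
$$J(x^t)-\hat J=\tfrac12\|e_{2Pt}\|^2\ge\frac32-\frac{9\pi^2t}{4P},$$
which exceeds $1$ for $t\le P/45$. ∎

## REFERENCES

[1] S. Bourguignon, H. Carfantan, and J. Idier, "A sparsity-based method for the estimation of spectral lines from irregularly sampled data," *IEEE J. Sel. Topics Signal Process.*, vol. 1, no. 4, 2007.

[2] S. Sardy, A. Bruce, and P. Tseng, "Block coordinate relaxation methods for nonparametric wavelet denoising," *J. Comput. Graph. Statist.*, vol. 9, pp. 361–379, 2000.

[3] P. Tseng, "Convergence of a block coordinate descent method for nondifferentiable minimization," *J. Optim. Theory Appl.*, vol. 109, pp. 475–494, 2001.

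[4] M. Figueiredo, "Adaptive sparseness for supervised learning," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 25, pp. 1150–1159, 2003.

[5] R. Sun and M. Hong, "Improved iteration complexity bounds of cyclic block coordinate descent for convex problems," arXiv:1512.04680, 2015.

[6] A. Saha and A. Tewari, "On the finite time convergence of cyclic coordinate descent methods," arXiv:1005.2146, 2010.

[7] R. Sun and Y. Ye, "Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version," *Math. Program.*, vol. 185, 2021.

[8] R. J. Tibshirani, "Dykstra's algorithm, ADMM, and coordinate descent: Connections, insights, and extensions," arXiv:1705.04768, 2017.

[9] Q. Klopfenstein, Q. Bertrand, A. Gramfort, J. Salmon, and S. Vaiter, "Model identification and local linear convergence of coordinate descent," arXiv:2010.11825, 2020.

[10] V. Duval and G. Peyré, "Sparse spikes deconvolution on thin grids," arXiv:1503.08577, 2015.

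[11] L. Chizat, "Convergence rates of gradient methods for convex optimization in the space of measures," arXiv:2105.08368, 2021.

[12] M. Jaggi, "Revisiting Frank–Wolfe: Projection-free sparse convex optimization," in *Proc. ICML*, 2013.

[13] E. Landau, "Einige Ungleichungen für zweimal differentiierbare Funktionen," *Proc. London Math. Soc.*, ser. 2, vol. 13, 1914.

[14] Y. Aharonov and M. Vardi, "Meaning of an individual 'Feynman path'," *Phys. Rev. D*, vol. 21, 1980.
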